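# Sublinear-Time Recovery of Random Tones From a Slowly Clocked PPM Converter, With a Sharp Tradeoff Between Conversions and Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pulse-position-modulation (PPM) converter records the instants at which its input crosses a ramp. Since the input selects these instants, they lack the arithmetic structure on which sublinear-time Fourier algorithms rely. This paper supplies that structure by strobing the comparator with $J\ge2$ sub-Nyquist clocks of nearly equal periods. The input, observed for $N$ Nyquist intervals, consists of $r$ tones with independent uniform frequencies and phases, in white Gaussian noise at a fixed SNR. The results are asymptotic, and $r$ and $(N/r)^{1/J}$ must exceed large powers of $\log N$. For equal tone powers, $(1+\epsilon)(1+1/\mathrm{SNR})Jr$ conversions of at most $(N/r)^{1/J}$ comparisons each recover all but $o(r)$ tones, and the waveform to relative error $\epsilon$. Reconstruction takes $r(N/r)^{1/J}\,\mathrm{polylog}\,N$ operations. With $1-\epsilon$ in place of $1+\epsilon$, no first-crossing converter without feedback and with that many comparisons per conversion locates more than $o(r)$ tones. For the largest admissible $J$, comparisons and operations both number $r\,\mathrm{polylog}\,N$, and the output length is within a factor $(1+\epsilon+o(1))(1+1/\mathrm{SNR})$ of the minimum for any encoder.**

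***Index Terms*—Analog-to-digital conversion (ADC), compressive sampling, pulse position modulation, sparse Fourier transform, sublinear algorithms.**

## I. INTRODUCTION

A power-constrained sensor benefits from compressive sampling only if all of its costs follow the information content of the signal. In a time-based ADC these costs include conversions, comparator activity, and reconstruction.

Yenduri *et al.* [1] reduced the first cost by starting the ramps of a PPM ADC [2] at random times. The other two remained tied to the bandwidth. Their comparator is always on. Their algorithm takes $O(N\log N)$ operations per iteration, and they note that it does not attain the sublinear run-time available with on-grid samples. The difficulty is specific to this kind of converter: a sublinear algorithm prescribes its sampling times, whereas a PPM converter lets the signal choose them.

We reduce all three costs together for random multitone signals in noise, the type of input simulated in [1]. The converter keeps one randomly started ramp per time slot. Its comparator is strobed by one of $J$ slow clocks, with periods

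$$D^{J-1},\quad (D+1)D^{J-2},\quad\dots,\quad (D+1)^{J-1}$$

Nyquist intervals, where $D\approx(N/r)^{1/J}$ is the number of strobes in a ramp. The pulses from each clock lie on a short lattice, whichever strobes the signal selects. The first clock gives every frequency up to aliasing, and each further clock resolves one base-$D$ digit of the alias.

The fast algorithm needs asymptotically no more conversions than an unrestricted decoder. For tones of equal power, and in the range of parameters stated in Section V, the number $K$ of conversions has a sharp threshold at

$$K\ln D=\Big(1+\frac1{\mathrm{SNR}}\Big)\,r\ln\frac Nr. \tag{1}$$

Above it, our algorithm succeeds in time nearly linear in the number $KD$ of comparisons. Below it, every choice of strobe times and reference levels made without feedback fails, whatever the decoder. In the same model, a nonadaptive linear sampler needs more conversions by a factor of order $\ln D$. We know of no earlier sublinear-time Fourier recovery method, linear or time-based, that attains a sharp information threshold in noise.

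Section II reviews earlier work. Section III describes the converter, and Section IV gives the signal model and the statistics of a conversion. Section V contains the algorithm, its analysis, and the lower bounds. Section VI discusses the results and their limits. Proofs are in Appendixes A–F.

## II. COMPRESSIVE SAMPLING

Sparse Fourier transforms recover $r$ frequencies in time $r\,\mathrm{polylog}\,N$ from amplitude samples at prescribed times [3]–[5]. For example, [5] uses $O(r\log N\log\log N)$ samples at polynomially bounded SNR. Related work treats arbitrary dimensions [6], off-grid frequencies [7], [8], and random supports in Gaussian noise [9]. Most of these results cover worst-case signals, which ours do not. They determine measurement counts up to constant or logarithmic factors. Sharp thresholds are known for Gaussian measurement matrices, without a sublinear decoder [10]. Sublinear decoders for one-bit measurements use freely designed matrices [11]. Recovery theorems for time encoding machines treat other signal classes, such as filtered pulse streams and shift-invariant spaces [12], [13].

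We use several existing ideas:

- The position of a large value, or of a first threshold crossing, is an efficient message. This is known in correlation estimation [14], lossy coding [15], and delay estimation [16].
- Identifying a frequency in stages, or from several aliased spectra, is standard [3], [4], [17]. Linking short lists also appears in coded compressed sensing [18].
- Treating a nonlinear measurement as a linear one plus noise goes back to Bussgang; see [19].
- Lemma 1 below is in the spirit of the smoothing estimates in [20].

The new elements are the chain of clocks, which loses no rate to first order, and an analysis of crossing times accurate enough to preserve the constant in (1).

## III. HARDWARE DESIGN

Time is measured in Nyquist intervals. We write $e(v)=\exp(2\pi\mathrm i v)$ and $L=\ln N$. For $\xi\in\mathbb T=\mathbb R/\mathbb Z$, $|\xi|$ is the distance to zero.

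### A. Clocked PPM Architecture

A *conversion* compares the input $y$ with levels $\ell_1,\ell_2,\dots$ at a sequence of distinct times in $\{1,\dots,N\}$, called *strobes*. Its output $S$ is the index of the first strobe at which the input is at least the level. If there is none, $S=\infty$.

A *first-crossing converter without feedback* performs $K$ conversions on disjoint sets of strobes. Its times and levels may be random, but they are independent of the input and known to the decoder. With linear levels, this is the PPM ADC with a latched comparator and a counter. We use a falling ramp, which is equivalent to the rising ramp of [1] for our symmetric inputs.

### B. Multi-Clock Random PPM Design

Let $r$ be the number of tones, and let $p$ be the smallest fraction of the input power carried by a tone. Given $\epsilon\in(0,1)$ and an integer $J$, set

$$D=\Big\lfloor\Big(\frac{N}{rL^{40}}\Big)^{1/J}\Big\rfloor,\qquad K=\Big\lceil\frac{(1+\epsilon)J}{p}\Big\rceil,\qquad \theta=\sqrt{2\ln D},$$

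$$T_k=(D+1)^kD^{J-1-k},\qquad 0\le k<J.$$

Divide $[0,N]$ into $K$ equal slots. Independently in each slot $i$:

1. Choose a clock $k_i$ uniformly from $\{0,\dots,J-1\}$.
2. Choose $\tau_i$ uniformly among the multiples of $T_{k_i}$ for which $[\tau_i,\tau_i+DT_{k_i}]$ lies in the slot.
3. Strobe at the times $\tau_i+uT_{k_i}$, $1\le u\le D$, with levels $\ell_u=2\theta(1-u/D)$.

If the output $S_i$ is finite, a pulse occurs at $t_i=\tau_i+S_iT_{k_i}$. Any two strobes are at least $T_0$ Nyquist intervals apart.

We work in the range

$$r\ge L^{40},\qquad 2\le J\le\frac{\ln(N/r)}{C_0\ln L}, \tag{2}$$

where $C_0$ is a large constant. Then $J\le L$ and $D\ge L^{C_0-21}$, so all periods are $(1+o(1))T_0$. Clock $k$ has

$$n_k=\lfloor N/T_k\rfloor=(1+o(1))\,rDL^{40} \tag{3}$$

ticks in the observation window. The arithmetic property we need is

$$T_k/D^{J-k}=(D+1)^k/D\equiv 1/D\pmod 1,\qquad 1\le k<J. \tag{4}$$

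## IV. RECONSTRUCTION PROBLEM

### A. Signal Model

The input is $y=x+w$, where

$$x=\sum_{j=1}^rh_j,\qquad h_j(t)=c_je(\omega_jt)+\bar c_je(-\omega_jt),\qquad c_j=\sqrt{p_j/2}\;e(\phi_j).$$

The pairs $(\omega_j,\phi_j)$ are independent and uniform on $\mathbb T^2$, so the frequencies are off-grid. The noise samples $w(t)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $x$.

The powers are deterministic, with $\sum_jp_j=1-\sigma^2$ and $p=\min_jp_j$. We assume $p_*:=\max_jp_j\le Ap$. The parameters $\sigma\in(0,1)$ and $A\ge1$ are fixed, and $\mathrm{SNR}=(1-\sigma^2)/\sigma^2$. Thus $p\asymp1/r$, and equal powers give

$$1/p=(1+1/\mathrm{SNR})\,r.$$

Each tone is stationary. For distinct integers $t,t'$, the pair $(\omega_jt+\phi_j,\ \omega_jt'+\phi_j)$ is uniform on $\mathbb T^2$. Hence the input samples are *pairwise independent*, and $\mathbb E\,h_jh_j^{\mathsf T}=p_jI$.

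All limits are taken as $N\to\infty$. Constants may depend on the fixed parameters unless stated otherwise.

### B. Measurement Statistics

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose the noiseless signal has values $v=(v_u)$ at the strobes of a conversion. Put $z_u=(v_u-\ell_u)/\sigma$ and $q_u=\Phi(z_u)$. The output probabilities are

$$P_u(v)=q_u\prod_{l<u}(1-q_l),\qquad P_\infty(v)=\prod_l(1-q_l).$$

Write $P_u^+=P_u+N^{-2}$, so that $\sum_uP_u^+\le2$. Let $\|\nabla^bP_u\|_1$ be the sum of the absolute values of all partial derivatives of order $b$.

**Lemma 1:** There is $B=O(L^8)$ such that, for all levels, all $v$, and all outputs $u$,

$$\|\nabla^bP_u(v)\|_1\le BP_u^+(v),\qquad 1\le b\le4.$$

If $B\|h\|_\infty\le1$, then

$$|P_u(v+h)-P_u(v)-\langle\nabla P_u(v),h\rangle|\le2B\|h\|_\infty^2P_u^+(v). \tag{5}$$

The proof is in Appendix A. The next lemma shows that the ramp fires where the input is near $\theta$, with the noise supplying a fraction $\sigma^2$ of that value.

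**Lemma 2:** Let $r\ge L^{40}$, $L\le D\le N^2$, and $\theta=\sqrt{2\ln D}$. Apply a conversion to $x'+w$, where $x'$ is $x$ with at most one tone removed, and index values by strobes. For each fixed $\delta\in(0,1)$ there is $c>0$ such that the following hold.

(a) For any levels and at most $D$ strobes,
$$\Pr\{S<\infty,\ w_S>(\sigma^2+\delta)\theta\}=O(D^{-c}).$$

(b) For the levels of Section III-B, with probability $1-O(D^{-c})$ we have $S<\infty$, $|w_S-\sigma^2\theta|\le\delta\theta$, and $x'_u-\ell_u\le-c\theta$ for all $u\le S$.

The proof is in Appendix B.

## V. RECONSTRUCTION ALGORITHM

Put $K_0=K/J$ and $a=(2K_0)^{-1/2}$. The spectrum of the pulses from clock $k$ is

$$F_k(\xi)=\frac1{K_0\theta}\sum_{i:\ k_i=k,\ S_i<\infty}e(-\xi t_i/T_k).$$

We will see that tone $j$ produces a peak of height about $|c_j|\ge\sqrt{1+\epsilon}\,a$ at its alias $T_k\omega_j$. The largest of $D$ background values is at most about $a$.

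Let $\Omega_k\subset\mathbb T$ be the grid of multiples of $1/(Qn_k)$, where $Q$ is a large constant integer. Let $[\cdot]_k$ denote rounding to this grid.

**TABLE I. Digit-by-Digit Reconstruction**

| Step | Operation |
|---|---|
| 1 | For every $k$, compute $F_k$ on $\Omega_k$ by an FFT. |
| 2 | Call $\xi\in\Omega_0$ a *seed* if it maximizes $\lvert F_0\rvert$ over the grid points within $2L/n_0$ of it, and $(1+\epsilon/5)a\le\lvert F_0(\xi)\rvert\le\sqrt{Ap}$. Break ties by a fixed order. If there are more than $3r$ seeds, stop with an empty output. |
| 3 | For each seed $\xi$, set $\tilde c=F_0(\xi)$ and $\tilde\omega=\xi/T_0$, taking $\xi\in[0,1)$. |
| 4 | For each seed and $k=1,\dots,J-1$, replace $\tilde\omega$ by the candidate $\omega=\tilde\omega+l/D^{J-k}$, $0\le l<D$, that maximizes $\lvert F_k([T_k\omega]_k)\rvert$. |
| 5 | Output the pairs $(\tilde\omega,\tilde c)$. They represent $\tilde x(t)=\sum\tilde c\,e(\tilde\omega t)$. |

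### A. Analysis of Algorithm

Fix a clock $k$, and write $n=n_k$ and $\Omega=\Omega_k$. Regard signals as vectors indexed by its ticks $m=1,\dots,n$. Tone $j$ then has the uniformly distributed frequency $\xi_j=T_k\omega_j$.

For $z\in\mathbb C^n$, let $\hat z(\xi)=\sum_mz(m)e(-\xi m)$. Parseval's identity reads $\sum_\Omega|\hat z|^2=Qn\|z\|_2^2$. Define

$$\nu(m)=K_0^{-1}\sum_i\Pr\{k_i=k,\ t_i=mT_k\mid x\},$$

so that $\mathbb E[F_k\mid x]=\hat\nu/\theta$.

The main estimate says that $\nu$ is nearly linear in the signal, with gain about $\theta/n$. In the next two lemmas, $Q$ and $\delta\in(0,1/8)$ are fixed, and (2) holds with $C_0$ sufficiently large.

**Lemma 3:** We have $\|\mathbb E\nu\|_2^2\le2/n$ and

$$\nu=\mathbb E\nu+\sum_j\lambda_j+V,\qquad \lambda_j=\frac{\alpha_j}{n}h_j+\varepsilon_j,$$

with the following properties.

(a) The numbers $\alpha_j$ are deterministic, and $|\alpha_j-\theta|\le\delta\theta$.

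(b) The vector $\varepsilon_j$ has mean zero and depends only on tone $j$. Also, $\mathbb E\|\varepsilon_j\|_2^2\le L^{-20}p_j/n$.

(c) With probability $1-O(1/N)$, every $\xi\in\Omega$ satisfies $|\hat V(\xi)|\le a/L$, and satisfies $|\hat\nu(2\xi)|\le\delta$ unless $|2\xi|<L/n$.

**Lemma 4:** Let $Z=F_k-\hat\nu/\theta$, and fix $v\in(0,2]$. Whenever $|\hat\nu(2\xi)|\le\delta$,

$$\Pr\{|Z(\xi)|\ge va\mid x\}=O\big(D^{-(1-4\delta)v^2}\big).$$

These lemmas are proved in Appendixes C and D. They lead to the main result.

**Theorem 5:** Fix $\epsilon\in(0,1)$, $\sigma$, and $A$. There are constants $Q$ and $C_0$ with the following property. Suppose the input follows Section IV-A and (2) holds. Then the converter of Section III-B makes $K=\lceil(1+\epsilon)J/p\rceil$ conversions, each with at most $(N/r)^{1/J}$ strobes, and Table I uses

$$O\big(r(N/r)^{1/J}L^{42}\big)$$

arithmetic operations. With probability tending to one:

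(a) For all but $o(r)$ tones, the output contains a pair with $|\tilde\omega-\omega_j|\le\epsilon/N$ and $|\tilde c-c_j|\le\epsilon|c_j|$, and a corresponding pair for $(-\omega_j,\bar c_j)$.

(b) The output contains only $o(r)$ other pairs.

(c) $N^{-1}\sum_{t=1}^N|\tilde x(t)-x(t)|^2\le\epsilon^2(1-\sigma^2)$.

The proof is in Appendix E.

### B. Lower Bounds

A list of frequencies *locates* tone $j$ if one of its members is within $1/N$ of $\omega_j$ or $-\omega_j$.

**Theorem 6:** Fix $\epsilon\in(0,1)$, $\sigma$, and $A$, and let $C_0$ be sufficiently large. Suppose the input follows Section IV-A, with $r\ge L^{40}$ and $N/r\to\infty$. Consider any first-crossing converter without feedback that has $K$ conversions and at most $KD$ strobes in total, where $L^{C_0}\le D\le N$. Let any decoder list at most $r(N/r)^{\epsilon/4}$ frequencies. If

$$Kp_j\ln D\le(1-\epsilon)\ln(N/r),$$

then tone $j$ is located with probability $o(1)$, uniformly over these choices.

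For equal powers, take $D=(N/r)^{1/J}$. Theorems 5 and 6 then place the threshold at $K=(1+1/\mathrm{SNR})Jr$, which is (1).

For comparison, we record two bounds that follow from standard arguments.

**Proposition 7:** In the model of Section IV-A with $N/r\to\infty$, suppose a list of at most $3r$ frequencies locates an expected fraction $1-o(1)$ of the tones.

(a) If the list is computed from $M$ nonadaptive real linear measurements of $y$, then $M\ge(2-o(1))\,r\ln(N/r)/\mathrm{SNR}$.

(b) If it is computed from $R$ bits produced by any encoder, then $R\ge(1-o(1))\,r\log_2(N/r)$.

Both results are proved in Appendix F.

## VI. DISCUSSION

*1) Operating Points:* Take equal powers. A fixed $J$ gives $O(r)$ conversions. For example, $J=2$ needs about $2(1+1/\mathrm{SNR})$ conversions per tone and $\sqrt{rN}\,\mathrm{polylog}\,N$ operations.

For the largest $J$ allowed by (2), we have $(N/r)^{1/J}\le L^{2C_0}$. Comparisons and operations then number $r\,\mathrm{polylog}\,N$. The number of conversions is $O(r\ln(N/r)/\ln\ln N)$, which is still of smaller order than the bound in Proposition 7(a).

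*2) Resolution Versus Sampling Rate:* Each conversion has $D+1$ possible outputs. For every admissible $J$, the record therefore fits in

$$(1+\epsilon+o(1))\,(1+1/\mathrm{SNR})\,r\log_2(N/r)$$

bits. As in [1], the decoder knows the random clock sequence. The cost of sublinear decoding thus appears in the number of conversions, while the bit count stays the same to first order. At high SNR it approaches the bound of Proposition 7(b).

*3) Limitations:* The exponents of $L$ are large and have not been optimized, so the theorems make no prediction at the size of the prototype in [1]. The comparator is latched and its timing is ideal. Random frequencies and phases are used throughout. We do not treat feedback, a large dynamic range among the tones, or recovery of every tone. Theorem 6 bounds conversions for a given number of comparisons; it is not a lower bound on decoding time.

## VII. CONCLUSION

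Signal-dependent sampling times are compatible with sublinear reconstruction. For random tones of equal power in white noise, a chain of slow clocks lets a PPM converter reach the threshold for first-crossing converters without feedback. Its decoder takes time nearly linear in the number of comparisons.

## APPENDIX A: PROOF OF LEMMA 1

*Proof:* Let $\psi(z)=-\ln\Phi(-z)$. The Mills ratio bounds give

$$\psi'(z)\le1+z_+,\qquad \psi'(z)\le C(1+|z|)\psi(z).$$

Differentiating $\psi''=\psi'(\psi'-z)$ then gives $|\psi^{(b)}(z)|\le C(1+|z|)^b\psi(z)$ for $b\le4$.

We can write $-\ln P_u=\sum_l\psi(\zeta_l)$, where $\zeta_l=z_l$ for $l<u$ and, if $u$ is finite, $\zeta_u=-z_u$. Put $H=L+\ln(1/P_u)$. Since $\psi(z)\ge z^2/2$ for $z\ge0$, every $\zeta_l$ is at most $H$. The terms with $\zeta_l<-H$ have derivatives of size $O(e^{-H^2/3})=O(1/N)$, and there are at most $N$ of them. Hence

$$\sum_l|\partial_l^b\ln P_u|\le CH^{b+1}.$$

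Mixed derivatives of $\ln P_u$ vanish, so the chain rule yields $\|\nabla^bP_u\|_1\le CH^{2b}P_u$.

If $P_u\ge N^{-2}$, then $H\le3L$. On $(0,N^{-2}]$ the function $P\mapsto(L+\ln(1/P))^8P$ is increasing. Therefore $H^8P_u\le(3L)^8P_u^+$, which proves the first claim.

If $B\|h\|_\infty\le1$, Gronwall's inequality gives $P_u^+(v+sh)\le eP_u^+(v)$ for $0\le s\le1$. Taylor's formula now gives (5). ∎

## APPENDIX B: PROOF OF LEMMA 2

*Proof:* Let $y'=x'+w$ denote a single sample, and put $\bar q(\ell)=\Pr\{y'\ge\ell\}$. We first record three facts.

The Bessel function satisfies $I_0(s)\le e^{s^2/4}$, so

$$\mathbb Ee^{\lambda y'+\lambda'w}\le\exp\big(\lambda^2/2+\sigma^2\lambda\lambda'+\sigma^2\lambda'^2/2\big). \tag{6}$$

Next, $\ln I_0(s)=s^2/4+O(s^4)$ is analytic near zero, and $\theta^4p_*\to0$. For $0\le\lambda\le2\theta+2$, the function $\ln\mathbb Ee^{\lambda y'}$ and its first two derivatives are therefore within $o(1)$ of $\lambda^2/2$, $\lambda$, and $1$. For $0\le\ell\le2\theta$, tilt the law of $y'$ with $\lambda=\ell+2$. By Chebyshev's inequality, the tilted law gives mass at least $1/2$ to $[\ell,\ell+4]$. Undoing the tilt gives $\bar q(\ell)\ge c\,e^{-\ell^2/2-4\ell}$. Using symmetry for $\ell<0$, we obtain

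$$\bar q(\ell)\ge D^{-o(1)}e^{-\ell_+^2/2},\qquad \ell\le2\theta. \tag{7}$$

Finally, pairwise independence and Chebyshev's inequality show, for any set $\mathcal U$ of strobes, that

$$\Pr\{y'_u<\ell_u\text{ for all }u\in\mathcal U\}\le\Big(\sum_{u\in\mathcal U}\bar q(\ell_u)\Big)^{-1}. \tag{8}$$

*(a)* If $\ell\le(1+\delta/2)\theta$, use (6) with $\lambda=\ell_+$ and $\lambda'=\delta\theta/2$, followed by (7):

$$\Pr\{y'\ge\ell,\ w>(\sigma^2+\delta)\theta\}\le e^{-\ell_+^2/2}D^{-\delta^2/4}\le\bar q(\ell)D^{-\delta^2/4+o(1)}.$$

For larger $\ell$, (6) gives $\bar q(\ell)\le D^{-1-\delta}$.

Let $u^*$ be the first index at which $\sum_{u\le u^*}\bar q(\ell_u)\ge D^{\delta^2/8}$, or the last strobe if there is none. By (8), $\Pr\{u^*<S<\infty\}\le D^{-\delta^2/8}$. A union bound over $u\le u^*$ proves (a).

*(b)* Choose $\gamma>0$ with $\gamma\le\delta^2/4$ and $\sqrt{1-\sigma^2}\le1-3\gamma$. At least $\gamma D/4-1$ levels lie in $[(1-\gamma)\theta,(1-\gamma/2)\theta]$. By (7) and (8), with probability at least $1-D^{-\gamma/2}$ the ramp fires at a level $\ell_S\ge(1-\gamma)\theta$.

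Taking $\lambda=\theta$ and $\lambda'=\pm\delta\theta$ in (6) gives

$$\Pr\{y'\ge(1-\gamma)\theta,\ |w-\sigma^2\theta|>\delta\theta\}\le2D^{-1+2\gamma-\delta^2}\le2D^{-1-\delta^2/2}.$$

Since $x'$ is sub-Gaussian with variance parameter $1-\sigma^2$, we also have $\Pr\{x'>(1-2\gamma)\theta\}\le D^{-1-c}$. Union bounds over the $D$ strobes complete the proof. ∎

## APPENDIX C: PROOF OF LEMMA 3

*Proof:* Let $\pi$ be the law of the starting tick of a ramp on clock $k$ in a uniformly chosen slot. Then

$$\nu(m)=\sum_{u=1}^D\pi(m-u)\,P_u\big(x(m-u+1),\dots,x(m-u+D)\big). \tag{9}$$

By (3), $\eta_0:=KD/n=O(L^{-39})$. We have $\pi(m)=(1+O(\eta_0))/n$, except at $O(KD)$ ticks near slot boundaries, where $\pi(m)=0$. In particular $\pi\le2/n$. Stationarity gives $\mathbb E\nu(m)\le2/n$, and hence $\|\mathbb E\nu\|_2^2\le2/n$.

*Step 1: A first concentration bound.* Put $\eta=D/n$. Call $Y:\mathbb R^n\to\mathbb C$ *$(\beta,b)$-regular* if, at every point and for each order from $1$ to $b$:

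- the absolute values of all partial derivatives of that order sum to at most $\beta$;
- those with a prescribed first index sum to at most $\beta\eta$.

Such a function satisfies $\|\nabla Y\|_2^2\le\beta^2\eta$.

Write $\|X\|_{(L)}=(\mathbb E|X|^L)^{1/L}$. The Burkholder–Rosenthal inequality [21] states that martingale differences $d_j$ with filtration $\mathcal F_j$ satisfy

$$\Big\|\sum_jd_j\Big\|_{(L)}\le CL\bigg(\Big\|\Big(\sum_j\mathbb E[|d_j|^2\mid\mathcal F_{j-1}]\Big)^{1/2}\Big\|_{(L)}+\big\|\max_j|d_j|\big\|_{(L)}\bigg). \tag{10}$$

With at most $N$ terms, the last norm is at most $e\max_j\|d_j\|_{(L)}$.

Let $Y$ be $(\beta,2)$-regular, and let $x'$ be the sum of a fixed subset of the tones. Reveal these tones one at a time. Since $\|h_j\|_\infty\le\sqrt{2p_j}$, the martingale differences of $Y(x')$ are $O(\beta\sqrt{p_j})$. Taylor's formula and $\mathbb Eh_jh_j^{\mathsf T}=p_jI$ bound their conditional variances by

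$$\sup_z\mathbb E|Y(z+h_j)-Y(z)|^2\le2\beta^2p_j(\eta+p_*).$$

Thus (10) gives

$$\|Y(x')-\mathbb EY(x')\|_{(L)}\le CL\beta(\sqrt\eta+\sqrt{p_*}). \tag{11}$$

*Step 2: Removing the single-tone contributions.* Let $Y$ be $(\beta,4)$-regular, and put $g_j=\mathbb E[Y(x)\mid h_j]-\mathbb EY(x)$. We claim that

$$\Big\|Y(x)-\mathbb EY(x)-\sum_jg_j\Big\|_{(L)}\le CL^2\beta(\sqrt\eta+p_*). \tag{12}$$

For a possible value $h$ of $h_j$, write $Y(z+h)-Y(z)=Y_{1,h}(z)+Y_{2,h}(z)$, where

$$Y_{1,h}(z)=\langle\nabla Y(z),h\rangle,\qquad Y_{2,h}(z)=\int_0^1(1-s)\langle\nabla^2Y(z+sh),h\otimes h\rangle\,ds.$$

These functions are $(\beta\sqrt{2p_j},2)$-regular and $(\beta p_j,2)$-regular, respectively. Let $\mathcal F_j$ be generated by the first $j$ tones, and define

$$U_b(h)=\mathbb E[Y_{b,h}(x-h_j)\mid\mathcal F_{j-1}]-\mathbb EY_{b,h}(x-h_j),\qquad b=1,2.$$

Put $U=U_1+U_2$. If $d_j$ is the $j$th martingale difference of $Y(x)$, then

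$$d_j-g_j=U(h_j)-\mathbb E_hU(h),$$

where $\mathbb E_h$ averages over an independent copy of $h_j$. These are again martingale differences.

By (11) and Jensen's inequality, uniformly in $h$,

$$\|U_b(h)\|_{(L)}\le CL\beta\,p_j^{b/2}(\sqrt\eta+\sqrt{p_*}).$$

Consequently $\|d_j-g_j\|_{(L)}\le CL\beta(\sqrt\eta+p_*)$.

Moreover, $U_1(h)$ is the inner product of $h$ with an $\mathcal F_{j-1}$-measurable vector of norm at most $2\beta\sqrt\eta$. The conditional variance of $d_j-g_j$ is therefore at most

$$8\beta^2\eta p_j+2\mathbb E_h|U_2(h)|^2.$$

By Minkowski's inequality, the sum of these variances has moment norm of order $L/2$ at most

$$8\beta^2\eta+CL^2\beta^2(\eta+p_*)\sum_jp_j^2\le CL^2\beta^2(\eta+p_*^2).$$

Applying (10) proves (12).

*Step 3: Proof of (c).* Define $\lambda_j=\mathbb E[\nu\mid h_j]-\mathbb E\nu$ and $V=\nu-\mathbb E\nu-\sum_j\lambda_j$. By (9) and Lemma 1, $\hat\nu(\xi)$ is a $(4B,4)$-regular function of $x$.

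By (2) and (3), $\sqrt\eta+p_*=O(L^{-20}a)$. Hence (12) and (11) give

$$\|\hat V(\xi)\|_{(L)}=O(L^{-10}a),\qquad \|\hat\nu(\xi)-\mathbb E\hat\nu(\xi)\|_{(L)}=O(L^{-11}).$$

A variable exceeds $e^3$ times this norm with probability at most $N^{-3}$, so we may take a union bound over $\Omega$. Finally, stationarity gives

$$|\mathbb E\hat\nu(\xi)|\le|\hat\pi(\xi)|\le\frac1{2n|\xi|}+O(\eta_0).$$

This proves (c).

*Step 4: Proof of (a) and (b).* Fix $j$, put $x'=x-h_j$, and define

$$G_{ul}=\mathbb E\,\partial_lP_u(x'(1),\dots,x'(D)),\qquad H_{m,m-d}=\sum_{u>d}\pi(m-u)G_{u,u-d}\quad(d\ge0).$$

The other entries of $H$ are zero. By (5), (9), and stationarity, $\mathbb E[\nu\mid h_j]$ is the sum of a deterministic vector, the vector $Hh_j$, and a remainder with entries $O(Bp_j/n)$.

Set $\alpha_j=\sum_uG_{uu}$ and $\varepsilon_j=\lambda_j-\alpha_jh_j/n$. Centering does not increase a second moment, so

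$$\mathbb E\|\varepsilon_j\|_2^2\le2p_j\|H-\alpha_jI/n\|_F^2+O(B^2p_j^2/n). \tag{13}$$

The last term is $O(L^{-24}p_j/n)$.

Differentiating the Gaussian density of the noise gives

$$\alpha_j=\sigma^{-2}\,\mathbb E[w_S;\,S<\infty],$$

where the conversion is applied to $x'+w$. Apply Lemma 2(b) with $\sigma^2\delta/2$ in place of $\delta$. On its exceptional event, use Cauchy–Schwarz and $\mathbb E\max_{u\le D}w_u^2=O(\theta^2)$. This proves (a).

All $G_{uu}$ are nonnegative. Hence $H_{mm}=(1+O(\eta_0))\alpha_j/n$, except for $O(KD)$ indices at which $0\le H_{mm}\le2\alpha_j/n$. The diagonal contributes $O(\theta^2\eta_0/n)=O(L^{-38}/n)$ to the squared Frobenius norm in (13).

For $d\ge1$, the identity $\partial_lP_u=-P_u\psi'(z_l)/\sigma$, valid for $l<u$, gives

$$\rho_d:=\sum_u|G_{u,u-d}|=\sigma^{-1}\,\mathbb E[\psi'(z_{S-d});\,d<S<\infty].$$

On the event of Lemma 2(b), $\psi'(z_{S-d})\le D^{-c'}$ for some $c'>0$. On its complement we use the fact that strobe $S-d$ did not fire. This implies $z_{S-d}<-w_{S-d}/\sigma$, and so $\psi'(z_{S-d})\le1+\max_u|w_u|/\sigma$. By Cauchy–Schwarz, $\max_d\rho_d=O(\theta D^{-c''})$ for some $c''>0$.

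Lemma 1 gives $\sum_d\rho_d\le2B$. The off-diagonal contribution is therefore at most

$$\frac4n\sum_d\rho_d^2=O(B\theta D^{-c''}/n).$$

For large $C_0$ this is $O(L^{-21}/n)$, and (b) follows from (13). ∎

## APPENDIX D: PROOF OF LEMMA 4

*Proof:* Let $X_i=e(-\xi t_i/T_k)$ if slot $i$ uses clock $k$ and fires, and let $X_i=0$ otherwise. Different slots use disjoint noise samples, so the $X_i$ are independent given $x$. For $|\zeta|=1$,

$$\sum_i\mathbb E[(\operatorname{Re}\zeta X_i)^2\mid x]\le\frac{K_0}2\big(1+|\hat\nu(2\xi)|\big)\le\frac{K_0}2(1+\delta).$$

If $|Z(\xi)|\ge va$, then for one of $O(1)$ fixed directions $\zeta$,

$$\operatorname{Re}\zeta\sum_i(X_i-\mathbb E[X_i\mid x])\ge s:=(1-\delta)v\sqrt{K_0\ln D}.$$

By Bernstein's inequality, each direction has probability at most

$$\exp\Big(-\frac{s^2}{K_0(1+\delta)+4s/3}\Big).$$

Since $s=o(K_0)$ and $(1-\delta)^2/(1+\delta)\ge1-3\delta$, the lemma follows. ∎

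## APPENDIX E: PROOF OF THEOREM 5

*Proof:* By (3), Steps 1 and 2 of Table I cost $O(rDL^{42})$ operations. Step 4 costs $O(rDJ)$.

Choose $\delta$ small in terms of $\epsilon$ and $A$, then $Q=\lceil1/\delta\rceil$, and then $C_0$ large. In this proof, the constants in bounds that display $\delta$ as a factor, including $O(\sqrt\delta)$, depend only on $A$. We have

$$(1+2\epsilon/5)a\le|c_j|\le\sqrt{3A}\,a.$$

For a given clock, let $W(\xi)=n^{-1}\sum_{m=1}^ne(-\xi m)$. This kernel satisfies

$$|W(\xi)|\le\frac1{2n|\xi|},\qquad |W(\xi)-1|\le2\pi n|\xi|,\qquad |W(\xi)|\le1-c\min(1,n^2|\xi|^2),$$

with $c>0$ absolute. Also,

$$\hat h_j(\xi)/n=c_jW(\xi-\xi_j)+\bar c_jW(\xi+\xi_j).$$

*Step 1: The spectrum at the candidates of one tone.* Fix $j$ and $k$. Let $\mathcal N$ consist of the grid points within $3L/n$ of some $\xi_j+l/D$, $0\le l<D$. Let $\mathcal N_0$ be the part with $l=0$. We claim that, with probability $1-O(L^{-2})$,

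$$F_k(\xi)=c_jW(\xi-\xi_j)+O(\delta a)\qquad\text{on }\mathcal N_0, \tag{14}$$

$$|F_k(\xi)|\le(1+O(\delta))a\qquad\text{on }\mathcal N\setminus\mathcal N_0. \tag{15}$$

The set $\mathcal N$ is independent of the other tones and contains any given point with probability at most $6LD/n$. The vectors $\lambda_{j'}$ are independent and centered, with $\mathbb E\|\lambda_{j'}\|_2^2=O(\theta^2p_{j'}/n)$. Parseval's identity therefore gives

$$\mathbb E\sum_{\xi\in\mathcal N}\Big|\mathbb E\hat\nu(\xi)+\sum_{j'\ne j}\hat\lambda_{j'}(\xi)\Big|^2=O(LD\theta^2/n)=O(L^{-39}\theta^2a^2).$$

The tone's own error satisfies

$$\mathbb E\sup_\xi|\hat\varepsilon_j(\xi)|^2\le n\,\mathbb E\|\varepsilon_j\|_2^2\le L^{-20}p_j.$$

With probability $1-O(LD/n)$, the point $2\xi_j$ is at least $8L/n$ from every multiple of $1/D$. In that case $|\xi+\xi_j|\ge L/n$ and $|2\xi|\ge L/n$ throughout $\mathcal N$.

Combine these facts with Markov's inequality and Lemma 3. With probability $1-O(L^{-2})$, throughout $\mathcal N$,

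$$\hat\nu(\xi)/\theta=c_jW(\xi-\xi_j)+O(\delta a),\qquad|\hat\nu(2\xi)|\le\delta.$$

Now condition on $x$. Apply Lemma 4 with $v=\delta$ at the $O(L)$ points of $\mathcal N_0$, and with $v=1+5\delta$ at the $O(LD)$ other points. Since $(1-4\delta)(1+5\delta)^2\ge1+\delta$, the total failure probability is

$$O\big(LD^{-\delta^2/2}+LD^{-\delta}\big)=O(L^{-2}).$$

Outside $\mathcal N_0$ we have $|W(\xi-\xi_j)|\le1/(6L)$. This proves (14) and (15).

Call tone $j$ *isolated* if, for clock $0$, its two aliases are more than $2L/n_0$ from each other and from all aliases of other tones. This fails with probability $O(rL/n_0)=o(1/L)$. Call it *good* if it is isolated and (14) and (15) hold for every clock. Since $J\le L$, each tone is good with probability $1-O(1/L)$. With probability tending to one, all but $o(r)$ tones are good.

*Step 2: Good tones are decoded.* Let $j$ be good. For clock $0$, let $\xi^*$ maximize $|F_0|$ on $\mathcal N_0$, using the tie rule of Table I. At the grid point nearest $\xi_j$ we have $W=1+O(\delta)$. Hence (14) implies $|W(\xi^*-\xi_j)|\ge1-O(\delta)$, and so

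$$|\xi^*-\xi_j|=O(\sqrt\delta/n_0),\qquad F_0(\xi^*)=c_j\big(1+O(\sqrt\delta)\big).$$

For small $\delta$, it follows that $\xi^*$ is a seed. Its initial frequency estimate satisfies

$$\tilde\omega\equiv\omega_j+\Delta\pmod{1/D^{J-1}},\qquad|\Delta|=O(\sqrt\delta/N).$$

Suppose that before stage $k$ we have $\tilde\omega\equiv\omega_j+\Delta\pmod{1/D^{J-k}}$. By (4), multiplication by $T_k$ maps the $D$ candidates bijectively to the points

$$T_k\omega_j+T_k\Delta+l/D,\qquad 0\le l<D.$$

The candidate mapped to $l=0$ is congruent to $\omega_j+\Delta$ modulo $1/D^{J-k-1}$. By (14), its score is at least $(1-O(\sqrt\delta))|c_j|$. The other candidates round to points of $\mathcal N\setminus\mathcal N_0$, so (15) bounds their scores by $(1+O(\delta))a$. The correct candidate therefore wins.

After stage $J-1$, we have $\tilde\omega\equiv\omega_j+\Delta\pmod1$. The error $\Delta$ has not grown. Since $F_k(-\xi)=\overline{F_k(\xi)}$, the same argument recovers $(-\omega_j,\bar c_j)$.

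*Step 3: There are few other seeds.* Consider clock $0$. Seeds are more than $2L/n$ apart, so at most one lies within $L/n$ of each point $\pm\xi_j$. Call the grid points farther than $L/n$ from all these points *remote*.

At a remote point, each kernel in $\hat h_j/n$ may be replaced by its restriction to arguments of size greater than $L/n$. Call the resulting function $f_j$. The $f_j$ are independent, are centered because the phases are uniform, and satisfy $\mathbb E\sum_\Omega|f_j|^2=O(p_j/L)$. Thus

$$\mathbb E\sum_\Omega\Big|\mathbb E\hat\nu+\sum_j(\alpha_jf_j+\hat\varepsilon_j)\Big|^2=O(1+\theta^2/L)=o(\theta^2).$$

By Markov's inequality and Lemma 3(c), with probability tending to one, $|\hat\nu|/\theta\le2\delta a$ at all but $o(a^{-2})=o(r)$ remote points. Only $O(L)$ grid points have $|2\xi|<L/n$.

Any other remote seed must have $|Z|\ge(1+5\delta)a$. By Lemma 4, the expected number of these is

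$$O(nD^{-1-\delta})=O(rL^{40}D^{-\delta})=o(r).$$

There are consequently at most $2r+o(r)$ seeds, and the algorithm does not stop early. This proves (a) and (b).

*Step 4: The waveform.* We use the large sieve inequality [22]: if frequencies $\omega_l$ are separated by at least $1/N$, then

$$N^{-1}\sum_{t=1}^N\Big|\sum_lb_le(\omega_lt)\Big|^2\le2\sum_l|b_l|^2.$$

The output frequencies have this separation, because $T_0\tilde\omega$ equals the seed modulo one. The frequencies of the isolated tones have it as well.

Hence the $o(r)$ extra output pairs, each with $|\tilde c|^2\le Ap$, contribute mean square $o(1)$. So do the isolated tones that are not good. Isolation depends only on frequencies, so averaging over phases shows that the nonisolated tones have expected total mean square $o(1)$.

For each recovered exponential of a good tone, write

$$\tilde c\,e(\tilde\omega t)-c\,e(\omega t)=\bigg(\tilde c-c-c\sum_{b\ge1}\frac{(-2\pi\mathrm i\,t/N)^b(N\Delta)^b}{b!}\bigg)e(\tilde\omega t).$$

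Sum over these exponentials and apply the large sieve separately to each power of $t/N$. The root mean square error is $O(\sqrt\delta)\sqrt{1-\sigma^2}$. For small $\delta$ this proves (c). ∎

## APPENDIX F: PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 6:* Condition on the design of the converter. Put $h=h_j$, $x'=x-h$, and $\theta^2=2\ln D$. Note that $Kp_j\le L$.

For each conversion, replace the output law by the normalized weights $P_u^+$. Let $\mathbb P_z^+$ be the product of these laws when the noiseless signal is $z$. It differs from the true output law by at most $2/N$ in total variation.

*Step 1: A divergence bound.* For conversion $i$, put

$$\rho_{iu}=\frac{P_u^+(x'+h)}{P_u^+(x')}-1,\qquad \chi^2=\sum_{i,u}P_u^+(x')\rho_{iu}^2,$$

where $P_u$ refers to that conversion. Lemma 1 gives $\max|\rho_{iu}|=o(1)$ and

$$\chi\le\sqrt{\mathcal I}+O(Bp_j\sqrt K)=\sqrt{\mathcal I}+o(1),\qquad \mathcal I=\sum_{i,u}\frac{\langle\nabla P_u(x'),h\rangle^2}{P_u(x')}.$$

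The score of one conversion is the stopped sum of the orthogonal scores of its Bernoulli comparisons. Therefore $\mathcal I=\sum_t\gamma_th(t)^2$, where the weight at the $u$th strobe of a conversion is

$$\gamma_t=P_u(x')\kappa_u,\qquad \kappa_u=\frac{\varphi(z_u)^2}{\sigma^2\Phi(z_u)^2\Phi(-z_u)}\le\frac{((z_u)_-+C)^2}{\sigma^2}.$$

Apply the conversion to $x'+w$. At a firing, $(z_S)_-\le(w_S)_+/\sigma$. The total weight $\Gamma_i$ of conversion $i$ thus satisfies

$$\Gamma_i\le\mathbb E\big[((w_S)_+/\sigma^2+C)^2;\,S<\infty\ \big|\ x'\big]=O(L).$$

Set $\lambda=\epsilon/5$. At most $K/L^2$ conversions have more than $DL^2$ strobes, and their total weight is $O(K/L)$. For the others, apply Lemma 2(a) with $DL^2$ in place of $D$ and with a sufficiently small $\delta$. For large $C_0$, Cauchy–Schwarz on the exceptional event gives

$$\mathbb E\big(\Gamma_i-(1+\lambda)\theta^2\big)_+=O(1/L).$$

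Hence $p_j\sum_t\gamma_t$ is at most $(1+\lambda)Kp_j\theta^2$ plus a nonnegative term of mean $O(1)$.

Next, $h(t)^2=p_j\big(1+\cos4\pi(\omega_jt+\phi_j)\big)$. The cosines are orthogonal for distinct $t$ and independent of the weights. Their contribution to $\mathcal I$ has second moment at most

$$p_j^2\,\mathbb E\sum_i\Gamma_i^2=O(p_j^2KL^2)=o(1).$$

It follows that, with probability $1-o(1)$,

$$\chi^2\le\big(2(1+\lambda)(1-\epsilon)+o(1)\big)\ln(N/r). \tag{16}$$

*Step 2: Change of measure.* For each $i$ we have $\sum_uP_u^+(x')\rho_{iu}=0$. Expanding $(1+\rho_{iu})^{1+\lambda}$ to second order and multiplying over conversions gives

$$\int\Big(\frac{d\mathbb P_x^+}{d\mathbb P_{x'}^+}\Big)^{1+\lambda}d\mathbb P_{x'}^+\le\exp\Big(\frac{\lambda(1+\lambda)+o(1)}2\,\chi^2\Big).$$

Let $E$ be the event that tone $j$ is located. We have $(1+\lambda)^2(1-\epsilon)\le1-3\epsilon/5$. On the event (16), Hölder's inequality therefore gives

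$$\mathbb P_x^+(E)\le\Big((N/r)^{1-\epsilon/2}\,\mathbb P_{x'}^+(E)\Big)^{\lambda/(1+\lambda)}.$$

Under $\mathbb P_{x'}^+$, the list is independent of $\omega_j$. Each member locates a set of frequencies of measure at most $4/N$, so

$$\mathbb E\,\mathbb P_{x'}^+(E)\le4(N/r)^{-1+\epsilon/4}.$$

Jensen's inequality now gives

$$\Pr(E)\le\big(4(N/r)^{-\epsilon/4}\big)^{\lambda/(1+\lambda)}+o(1)=o(1).\qquad∎$$

*Proof of Proposition 7:* Let $\beta_j$ be the probability of locating tone $j$. A list independent of $\omega_j$ locates it with probability at most $12r/N$. By data processing, the relative entropy between the actual experiment and one with such an independent list is at least

$$\beta_j\ln(N/12r)-\ln2.$$

For (a), compare the experiments with and without tone $j$, conditionally on all tones. If $\Pi$ projects onto the row space of the measurements, the mean relative entropy is

$$\mathbb E\|\Pi h_j\|_2^2/(2\sigma^2)\le Mp_j/(2\sigma^2).$$

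Summing over $j$ gives (a).

For (b), the relevant relative entropy is the mutual information between $\omega_j$ and the encoder's output. The frequencies are independent, so these informations sum to at most $R\ln2$. Summing over $j$ gives (b). ∎
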